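\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newdefinition{rmk}{Remark}
\newdefinition{example}{Example}
\newdefinition{definition}{Definition}
\newcommand{\one}{\mathbf 1}
\newcommand{\cA}{\langle A\rangle}

\begin{document}

\begin{frontmatter}

\title{Gauss--Seidel sweeps for $M$-matrices that nearly match the best orderings, and the resulting Nekrasov bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Nekrasov bounds for $\|A^{-1}\|_\infty$ and the convergence rate of the Gauss--Seidel method depend on the order of the rows. Fix $\varepsilon>0$. For every nonsingular $M$-matrix of order $n$ we construct a single sweep, which may repeat rows but costs at most $1+\varepsilon$ ordinary sweeps. Its asymptotic rate loses at most a factor $O(\log n\log\log n)$ against the best ordering, and at most a polylogarithmic factor against the best sequence of changing orderings. For rational data the construction takes polynomial time. In contrast, it is NP-hard to find an ordering whose rate is within a factor $2^{(\log n)^{1-\delta}}$ of the best, for any fixed $\delta\in(0,1)$. Applied to the comparison matrix of an $H$-matrix, the sweeps give infinity norm bounds of Nekrasov type.
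\end{abstract}

\end{frontmatter}

\section{Introduction}

Let $N=\{1,\ldots,n\}$, $n\ge2$. The comparison matrix $\cA$ of $A=[a_{ij}]\in\mathbb C^{n,n}$ has diagonal entries $|a_{ii}|$ and off-diagonal entries $-|a_{ij}|$. If $\cA^{-1}$ exists and is nonnegative, then $A$ is an $H$-matrix. If also $A=\cA$, then $A$ is an $M$-matrix. Upper bounds for $\|A^{-1}\|_\infty$ on these classes are a standard tool in the analysis of splitting iterations. The simplest concerns strictly diagonally dominant (SDD) matrices, for which $|a_{ii}|>r_i(A)=\sum_{j\ne i}|a_{ij}|$ for all $i$.

\begin{thm}\emph{\cite{Va}}
If $A$ is SDD, then $\|A^{-1}\|_\infty\le 1/\min_i(|a_{ii}|-r_i(A))$.
\end{thm}

A larger class is obtained when each row may use what is known about the earlier rows.

\begin{definition}\label{d:nek}
For a matrix $A$ with nonzero diagonal entries, put
\[
h_i(A)=\sum_{j<i}\frac{|a_{ij}|}{|a_{jj}|}h_j(A)+\sum_{j>i}|a_{ij}|,\qquad
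z_i(A)=\sum_{j<i}\frac{|a_{ij}|}{|a_{jj}|}z_j(A)+1 .
\]
Then $A$ is a Nekrasov matrix if $|a_{ii}|>h_i(A)$ for all $i\in N$.
\end{definition}

\begin{thm}\emph{\cite{Cv,Ko}}\label{t:old}
If $A$ is a Nekrasov matrix, then
\[
\|A^{-1}\|_\infty\le\max_i\frac{z_i(A)}{|a_{ii}|-h_i(A)}
\le\frac{\max_i z_i(A)/|a_{ii}|}{1-\max_i h_i(A)/|a_{ii}|}.
\]
\end{thm}

The outer bound is due to Cvetkovi\'c et al.\ \cite{Cv} and the inner one to Kolotilina \cite{Ko}. Li, Pei, Gao and Li \cite{LPGL} improved the bounds of \cite{Cv} by a diagonal scaling with one parameter, and found the best value of the parameter. Other scalings are studied in \cite{OP}.

These papers keep the rows in the given order. The number $\max_i h_i(A)/|a_{ii}|$ is the infinity norm of the Gauss--Seidel iteration matrix of $\cA$ \cite{Ro,Wi}. Scaling can bring it arbitrarily close to the spectral radius of that matrix, but no lower. To gain more, one has to choose the order of the rows.

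This is an old problem. When the Jacobi matrix is symmetric and nonnegative, Varga \cite{Vg} showed that no ordering is more than twice as fast as Jacobi's method. For nonsymmetric matrices the order matters much more, and it is usually chosen by heuristics \cite{GV} or from the flow in an underlying differential equation \cite{BW}. Convergence bounds for random and greedy choices are given in \cite{FS}, and a Nekrasov condition with two orderings in \cite{CKN}. We know of no earlier method that comes provably close to the best ordering of a general $M$-matrix.

In this paper we give such a method. The rate of a sweep means $-\log\rho$, where $\rho$ is the spectral radius of its iteration matrix for $\cA$. This is the true asymptotic rate for an $M$-matrix, and a guaranteed rate for an $H$-matrix. For fixed $\varepsilon\in(0,1]$ our results are as follows.

(I) Every $H$-matrix has a sweep, possibly with repeated rows, that costs at most $1+\varepsilon$ ordinary sweeps and has rate at least
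\[
\max\left\{\frac{R_1}{O(\log n\log\log n)},\ \frac{R_*}{O(\log^4n\,(\log\log n)^2)}\right\}.
\]
Here $R_1$ is the rate of the best ordering, and $R_*$ is the best rate per sweep when the ordering may change arbitrarily between sweeps. The factors do not depend on the entries of $A$. If the moduli $|a_{ij}|$ are rational, the sweep is found in polynomial time (Theorem \ref{t:main}).

(II) Repeating a sweep of this kind gives Nekrasov bounds that certify $\|\cA^{-1}\|_\infty$ to a prescribed relative accuracy. The number of repetitions exceeds the least number of orderings giving the same certificate by at most a polylogarithmic factor in $n$ times a logarithm of a condition number (Theorem \ref{t:norm}).

(III) If the sweep may not repeat rows, no polylogarithmic guarantee is possible in polynomial time unless $\mathrm P=\mathrm{NP}$, even for SDD $M$-matrices (Theorem \ref{t:hard}). It is also NP-complete to decide whether a matrix can be reordered into a Nekrasov matrix (Theorem \ref{t:gud}).

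The combinatorial tool in (I), Lemma \ref{l:cover}, adapts the overlapping decompositions of Haeupler, Jiang and Saranurak \cite{HJS} and of J.~Li \cite{Li}, which were developed for shortest paths. The main new step is Section \ref{s:upper}, where one convex program is shown to bound the rates of all sequences of orderings. The examples in Section \ref{s:ex} show that changing the ordering and repeating rows can each gain a power of $n$.

\section{Bounds for the infinity norm of the inverse from general sweeps}

We begin with notation. Logarithms are natural unless a base is shown, and $\one$ is the vector of ones. The diagonal entries of $A$ are nonzero, and
\[
B=[b_{ij}],\qquad b_{ii}=0,\qquad b_{ij}=|a_{ij}|/|a_{ii}|\quad(i\ne j).
\]
It is well known \cite{BP} that $A$ is an $H$-matrix if and only if $\rho(B)<1$, and that then $|A^{-1}|\le\cA^{-1}$.

A \emph{word} is a finite sequence $w=w_1\cdots w_m$ of indices. It is a \emph{sweep} if every index occurs, and an \emph{ordering} if every index occurs exactly once. Let $P\ge0$ have zero diagonal. Write $E_i(P)$ for the identity matrix with row $i$ replaced by row $i$ of $P$, and put
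\[
T_w(P)=E_{w_1}(P)\cdots E_{w_m}(P),\qquad T_w=T_w(B).
\]
Thus $T_w$ multiplies the error in a system with matrix $\cA$ when the rows $w_m,\ldots,w_1$ are relaxed in turn. Words are executed from right to left, like matrix products. The corresponding iteration matrix for $A$ is bounded in modulus by $T_w$.

The \emph{arcs} of $P$ are the pairs $uv$ with $P_{uv}>0$. A walk $\gamma=v_0\cdots v_t$ has weight $P(\gamma)=\prod_{j}P_{v_{j-1}v_j}$. It is an \emph{exit walk} of $w$ if $v_0\cdots v_{t-1}$ is a subsequence of $w$ but $v_0\cdots v_t$ is not. Subsequences need not be consecutive. For a real function $\ell$ on the arcs, $\ell(\gamma)$ is its sum along $\gamma$, and $P\circ e^{\ell}=[P_{uv}e^{\ell_{uv}}]$.

An arc $uv$ is \emph{forward} in an ordering $\sigma$ if $u$ stands to the left of $v$, and \emph{backward} otherwise. Let $\chi_\sigma$ be the indicator of the backward arcs. An exit walk of $\sigma$ consists of some forward arcs followed by one backward arc.

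If $P\one\le\one$, we regard $P$ as a Markov chain that stops at $u$ with probability $1-(P\one)_u$. The first part of the next lemma is a standard path expansion; compare \cite{GV,Fr}.

\begin{lem}\label{l:walk}
Let $P\ge0$ have zero diagonal and let $w$ be a sweep.

(a) $[T_w(P)]_{ij}$ is the total weight of the exit walks of $w$ from $i$ to $j$. If $P\one\le\one$, then $[T_w(P)\one]_i$ is the probability that the trajectory from $i$ is not a subsequence of $w$.

(b) $\rho(T_w(P))<1$ if and only if $\rho(P)<1$. In that case $\rho(T_w(P))\le1-1/\|(I-P)^{-1}\|_\infty$.
\end{lem}

\begin{proof}
(a) We prove the first claim for all words by induction. For the empty word, $T_w(P)=I$ and the exit walks are the single vertices. Let $w=kw'$. If $i\ne k$, then $w$ and $w'$ give the same row $i$ and the same exit walks from $i$. Row $k$ of $T_w(P)$ is row $k$ of $PT_{w'}(P)$, and $k\gamma$ is an exit walk of $w$ exactly when $\gamma$ is one of $w'$. This proves the first claim. The second holds because a trajectory that is not a subsequence of $w$ begins with exactly one exit walk.

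(b) If $\rho(P)\ge1$, there is a nonzero $x\ge0$ with $Px\ge x$. Then $E_i(P)x\ge x$ for all $i$, so $T_w(P)x\ge x$ and $\rho(T_w(P))\ge1$. If $\rho(P)<1$, put $x=(I-P)^{-1}\one$ and $X=\mathrm{diag}(x)$. The row sums of $X^{-1}PX$ are $1-1/x_i$, and $T_w(X^{-1}PX)=X^{-1}T_w(P)X$. Every exit walk of a sweep has at least one arc, so (a) gives the bound.
\end{proof}

To \emph{scale} a matrix will mean to apply a positive diagonal similarity, as in this proof. It changes neither $\rho(T_w(P))$ nor the weights of closed walks.

Given a sweep $w$, start from $y=0$ and, for $i=w_m,\ldots,w_1$, replace $y_i$ by $|a_{ii}|^{-1}+\sum_jb_{ij}y_j$. With the final $y$, define
\[
z_i(A,w)=|a_{ii}|y_i,\qquad h_i(A,w)=|a_{ii}|[T_w\one]_i,\qquad\theta(w)=\|T_w\|_\infty .
\]
For $w=n\cdots21$ we recover the numbers of Definition \ref{d:nek}. The following extension of Theorem \ref{t:old} uses an argument that is also the basis of sound value iteration \cite{QK}.

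\begin{thm}\label{t:bound}
If $\theta(w)<1$ for a sweep $w$, then $A$ is an $H$-matrix and
\begin{equation}\label{e:bound}
\|A^{-1}\|_\infty\le\|\cA^{-1}\|_\infty\le\max_i\frac{z_i(A,w)}{|a_{ii}|-h_i(A,w)}\le\frac{\|\cA^{-1}\|_\infty}{1-\theta(w)} .
\end{equation}
\end{thm}

\begin{proof}
By Lemma \ref{l:walk}(b), $\rho(B)<1$. The vector $x=\cA^{-1}\one$ is fixed by each replacement above, so $x=y+T_wx$. At an index with $x_i=\|x\|_\infty=\|\cA^{-1}\|_\infty$ we get $x_i\le y_i+[T_w\one]_ix_i$, which is the middle inequality. The last one follows from $y\le x$.
\end{proof}

\begin{example}\label{x:small}
For the matrix
\[
A=\begin{bmatrix}6&-3&-2\\-1&11&-8\\-7&-3&10\end{bmatrix}
\]
of \cite{Cv,LPGL}, we have $\|A^{-1}\|_\infty=91/79\approx1.1519$. The best bounds in those two papers are $1.4909$ and $1.4266$. For $w=231,\ 321,\ 312$ and $3121$, the maximum in (\ref{e:bound}) equals, respectively,
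\[
\tfrac{13}{7}\approx1.8571,\qquad\tfrac{41}{29}\approx1.4138,\qquad\tfrac{182}{155}\approx1.1742,\qquad\tfrac{377}{323}\approx1.1672 .
\]
\end{example}

Repeating $w$ a total of $j$ times gives $\theta(w^j)=\|T_w^j\|_\infty$. So one number governs both the convergence of the iteration and the accuracy guaranteed by (\ref{e:bound}).

\begin{definition}
For an $H$-matrix $A$, the \emph{rate} of a sweep is $R(w)=-\log\rho(T_w)\in(0,\infty]$. With $\sigma,\sigma_1,\ldots,\sigma_k$ ranging over orderings, put
\[
R_1=\max_\sigma R(\sigma),\qquad R_*=\sup_{k\ge1}\ \max_{\sigma_1,\ldots,\sigma_k}\frac{R(\sigma_1\cdots\sigma_k)}k .
\]
\end{definition}

\begin{rmk}
Any $k$ orderings satisfy $\|T_{\sigma_1}\cdots T_{\sigma_k}\one\|_\infty\ge e^{-kR_*}$. Hence no rule for choosing orderings, whether periodic, random or adaptive, reduces a positive initial error for $\cA$ at a rate above $R_*$. Example \ref{x:small} shows that the choice matters even for $n=3$. Can one find a sweep that competes with $R_1$, or with $R_*$, without searching through orderings? The next section answers this question.
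\end{rmk}

\section{The choice of the sweep}

Let $A$ be an $H$-matrix. Fix integer costs $1\le c_i\le n$ for relaxing the rows, for instance $c_i=1$ or the number of nonzero entries in row $i$. Write $c(w)=\sum_jc_{w_j}$ and $c(S)=\sum_{i\in S}c_i$. Fix $0<\varepsilon\le1$, and call a sweep \emph{cheap} if $c(w)\le(1+\varepsilon)c(N)$. Put
\begin{gather*}
L=\lceil\log_2n\rceil,\qquad\eta=1/\lceil2L/\varepsilon\rceil,\qquad J=\eta^{-1}\lceil\log_2(8L)\rceil,\\
\Lambda=2J+1,\qquad\lambda=4L\Lambda .
\end{gather*}
Thus $\Lambda=O(\varepsilon^{-1}\log n\log\log n)$ and $\lambda=O(\varepsilon^{-1}\log^2n\log\log n)$ as $n\to\infty$. In Sections \ref{s:cover} and \ref{s:upper}, $n$ is used only as an upper bound for $|N|$ and for the costs.

For $Q\ge0$ with $\rho(Q)<1$, let $F_v(Q)$ be the total weight of the walks that leave $v$ and end at their first return to $v$. Then
\[
F_v(Q)=1-1/[(I-Q)^{-1}]_{vv}<1 .
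\]
Put $F(Q)=\max_vF_v(Q)$.

\subsection{Building a sweep from distances}\label{s:cover}

The first lemma uses the recursion on overlapping balls from \cite{HJS,Li}, with the radius chosen in the manner of Seymour \cite{Se}.

\begin{lem}\label{l:cover}
Let $d:N\times N\to[0,\infty)$ satisfy the triangle inequality, $d(u,u)=0$, and $d(u,v)+d(v,u)\ge\Lambda$ for $u\ne v$. Call a word $v_0\cdots v_t$ \emph{short} if consecutive letters differ and $d(v_i,v_j)\le1$ for all $i<j$. Then some cheap sweep contains every short word as a subsequence. Given the relations $d(u,v)\le k$ for $k=0,\ldots,J$, it can be found in time polynomial in $n$ and $1/\varepsilon$.
\end{lem}

\begin{proof}
For each nonempty $S\subseteq N$ we construct a word $w(S)$ of cost at most $c(S)^{1+\eta}$ that contains all short words over $S$. This suffices, since single letters are short and $c(N)^\eta\le n^{2\eta}\le2^\varepsilon\le1+\varepsilon$.

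If $S=\{v\}$, take $w(S)=v$. Otherwise let $v\in S$ have least cost, and put
\[
S_k^+=\{u\in S:d(v,u)\le k\},\qquad S_k^-=\{u\in S:d(u,v)\le k\}.
\]
Since $2J<\Lambda$, we have $S_J^+\cap S_J^-=\{v\}$. So one of these two sets has cost at most $(c(S)+c_v)/2\le\frac34c(S)$. Write $S_k$ for the sets with that sign, and let $f_k=\log(c(S)/c(S_k))$.

We have $f_0\le2L$, $f_J>\frac14$ and $(1+\eta)^J\ge8L$. Hence $f_k\le(1+\eta)f_{k+1}$ for some $k<J$, that is,
\[
c(S_{k+1})^{1+\eta}\le c(S_k)\,c(S)^\eta .
\]
Both $S\setminus S_k$ and $S_{k+1}$ are nonempty proper subsets of $S$. Define
\[
w(S)=\begin{cases}w(S\setminus S_k)\,w(S_{k+1})&\text{for the sign }+,\\ w(S_{k+1})\,w(S\setminus S_k)&\text{for the sign }-.\end{cases}
\]
By induction its cost is at most $c(S\setminus S_k)c(S)^\eta+c(S_k)c(S)^\eta=c(S)^{1+\eta}$.

For the sign $+$, a short word over $S$ lies in $S\setminus S_k$ before its first letter in $S_k$, and in $S_{k+1}$ from that letter on. Both parts are short, so the word is a subsequence of $w(S)$. For the sign $-$, split the word after its last letter in $S_k$. Finally, the recursion has one leaf for each letter of $w(N)$, hence at most $2n^2$ leaves.
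\end{proof}

\begin{lem}\label{l:round}
Let $Q\ge0$ be irreducible of order at least $2$, with zero diagonal, $Q\one\le\one$ and $\rho(Q)<1$. Then there is a cheap sweep $w$ with
\[
\|T_w(Q)\|_\infty\le n^2F(Q)^{1/\Lambda}.
\]
For rational $Q$ it can be found in polynomial time.
\end{lem}

\begin{proof}
Write $F=F(Q)\in(0,1)$ and $G=(I-Q)^{-1}$. The chain started at $u$ visits $v$ with probability $p_{uv}=G_{uv}/G_{vv}$. By the strong Markov property, $p_{uv}p_{vx}\le p_{ux}$, and $p_{uv}p_{vu}\le F$ for $u\ne v$. So Lemma \ref{l:cover} applies to
\[
d(u,v)=\Lambda\log p_{uv}/\log F .
\]
The relation $d(u,v)\le k$ is tested as $p_{uv}^\Lambda\ge F^k$.

A trajectory that is not a subsequence of the resulting sweep visits some $u$, and later some $v$, with $p_{uv}<F^{1/\Lambda}$. For a given pair this has probability at most $p_{uv}$. Sum over the pairs and use Lemma \ref{l:walk}(a).
\end{proof}

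\subsection{An upper bound for all sequences of orderings}\label{s:upper}

In this subsection $B$ is irreducible of order at least $2$. Put $g=-\log F(B)$.

\begin{lem}\label{l:g}
$R_1\le R_*\le g$.
\end{lem}

\begin{proof}
Scale so that $B\one\le\one$, and let $w$ consist of $k$ orderings. The word $w^j$ contains $v$ exactly $jk$ times. The trajectory from $v$ visits $v$ more often than this with probability $F_v(B)^{jk}$. Thus $\|T_w^j\|_\infty\ge F(B)^{jk}$ for all $j$, and $R(w)\le kg$.
\end{proof}

This bound will suffice when $g$ is large. For the other case we follow a random walk through a given periodic sequence of orderings $\sigma_0,\ldots,\sigma_{k-1}$.

Let $M$ be any stochastic matrix with the same arcs as $B$. Let $\pi$ be its stationary distribution, and put $\mu_{uv}=\pi_uM_{uv}$. Define a chain $(X_j,\tau_j)$ on $N\times\mathbb Z_k$ in which $X_j$ moves according to $M$, and
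\[
\xi_j=\chi_{\sigma_{\tau_{j-1}}}(X_{j-1}X_j),\qquad\tau_j=\tau_{j-1}+\xi_j\pmod k .
\]
So the walk passes to the next ordering after each backward step. Start the chain in a stationary distribution. Then $X_j$ has law $\pi$. Put $p=\Pr(\xi_1=1)$. Since $n$ consecutive steps cannot all be forward in one ordering,
\begin{equation}\label{e:p}
p\ge1/n .
\end{equation}

\begin{lem}\label{l:jensen}
$\displaystyle p\,\frac{R(\sigma_0\cdots\sigma_{k-1})}k\le\sum_{uv}\mu_{uv}\log\frac{M_{uv}}{b_{uv}}$.
\end{lem}

\begin{proof}
Let $r<R(\sigma_0\cdots\sigma_{k-1})/k$. Put $x^{(k)}=(I-e^{kr}T_{\sigma_0}\cdots T_{\sigma_{k-1}})^{-1}\one$, and $x^{(t)}=e^rT_{\sigma_t}x^{(t+1)}$ for $t=k-1,\ldots,0$. Then $x^{(0)}\le x^{(k)}$. All these vectors are positive, because $B$ has no zero row.

If $B=B^++B^-$ is the splitting into the forward and backward arcs of $\sigma_t$, then $T_{\sigma_t}=B^+T_{\sigma_t}+B^-$. Therefore
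\[
x^{(t)}\ge B^+x^{(t)}+e^rB^-x^{(t+1\bmod k)},\qquad0\le t<k .
\]
With $W_j=x^{(\tau_j)}_{X_j}$, this gives
\[
\mathbb E\left[\frac{b_{X_0X_1}}{M_{X_0X_1}}\,e^{r\xi_1}\,\frac{W_1}{W_0}\right]\le1 .
\]
By stationarity, $\mathbb E\log W_1=\mathbb E\log W_0$. Jensen's inequality now yields $rp\le\sum\mu_{uv}\log(M_{uv}/b_{uv})$. Let $r$ increase to its upper limit.
\end{proof}

The next lemma is the key step. If the walk rarely has to change its ordering, then a penalty on the arcs with small mean makes all returns unlikely. Neither bound depends on the period $k$.

\begin{lem}\label{l:key}
There is a function $\ell$ on the arcs with $0\le\ell\le2\lambda^2$ and
\[
\sum_{uv}\mu_{uv}\ell_{uv}\le5L\lambda^2p,
\]
such that for every $v$ the first-return walks $\gamma$ at $v$ satisfy
\begin{equation}\label{e:ret}
\sum_\gamma M(\gamma)e^{-\ell(\gamma)}\le e^{-\lambda}.
\end{equation}
\end{lem}

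\begin{proof}
Let $M^*_{vu}=\mu_{uv}/\pi_v$ be the reversed chain. Let $\nu_v$ be the law of $\tau_1$ given $X_1=v$, and $\nu_{uv}$ its law given $X_0=u$, $X_1=v$. Let $q_v$ and $q_{uv}$ be the probabilities of $\xi_1=1$ under the same two conditions. Then
\begin{equation}\label{e:avg}
\sum_uM^*_{vu}\nu_{uv}=\nu_v,\qquad\sum_uM^*_{vu}q_{uv}=q_v .
\end{equation}
Define
\begin{gather*}
\delta_{uv}=\min\Big\{1,\ q_{uv}+\max_{Z\subseteq\mathbb Z_k}|\nu_{uv}(Z)-\nu_v(Z)|\Big\},\qquad V_v=\sum_uM^*_{vu}\delta_{uv}^2,\\
\ell_{uv}=\lambda q_v+\tfrac12\lambda^2(\delta_{uv}^2+V_v).
\end{gather*}
Clearly $0\le\ell\le\lambda+\lambda^2\le2\lambda^2$.

(I) \emph{The mean of $\ell$.} Let $\mathsf H$ denote Shannon entropy. The $\mu$-average of the relative entropy of $\nu_{uv}$ with respect to $\nu_v$ equals $\mathsf H(\tau_1|X_1)-\mathsf H(\tau_1|X_0,X_1)$. Using Pinsker's inequality, $(a+b)^2\le2a^2+2b^2$ and $q_{uv}^2\le q_{uv}$, we obtain
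\[
\sum_{uv}\mu_{uv}\delta_{uv}^2\le2p+\mathsf H(\tau_1|X_1)-\mathsf H(\tau_1|X_0,X_1).
\]
The chain is stationary, $X_1$ is independent of $\tau_0$ given $X_0$, and $\tau_0=\tau_1-\xi_1$. These three facts give, in turn,
\[
\mathsf H(\tau_1|X_1)=\mathsf H(\tau_0|X_0)=\mathsf H(\tau_0|X_0,X_1)\le\mathsf H(\tau_1|X_0,X_1)+\mathsf H(\xi_1).
\]
By (\ref{e:p}), $\mathsf H(\xi_1)\le p+p\log(1/p)\le(1+L)p$. Hence
\[
\sum_{uv}\mu_{uv}\ell_{uv}=\lambda p+\lambda^2\sum_{uv}\mu_{uv}\delta_{uv}^2\le\lambda p+(3+L)\lambda^2p\le5L\lambda^2p .
\]

(II) \emph{The returns.} For a walk $\gamma$ starting at $v$, let $Z(\gamma)$ be the set of $t\in\mathbb Z_k$ such that all arcs of $\gamma$ are forward in $\sigma_t$. Put $m(\gamma)=\nu_v(Z(\gamma))$. Then $m=1$ on a single vertex, and $m=0$ on a closed walk with at least one arc.

Prepend an arc $uv$ to $\gamma$, and write $Z=Z(\gamma)$. Given $X_0=u$ and $X_1=v$, the law of $\tau_0$ is $\nu_u$. Since $\tau_1=\tau_0$ when $\xi_1=0$,
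\[
m(u\gamma)=\Pr(\tau_1\in Z,\ \xi_1=0\mid X_0=u,\ X_1=v).
\]
This lies between $\nu_{uv}(Z)-q_{uv}$ and $\nu_{uv}(Z)$. So, by (\ref{e:avg}), the differences $\Delta_u=m(\gamma)-m(u\gamma)$ satisfy
\[
|\Delta_u|\le\delta_{uv},\qquad\sum_uM^*_{vu}\Delta_u\le q_v .
\]
For all real $x$ we have $e^{x-x^2/2}\le1+x+x^2/2$. Taking $x=\lambda\Delta_u$ gives
\begin{equation}\label{e:super}
\sum_uM^*_{vu}e^{\lambda\Delta_u-\ell_{uv}}\le e^{-\lambda q_v-\lambda^2V_v/2}\left(1+\lambda q_v+\tfrac12\lambda^2V_v\right)\le1 .
\end{equation}

Now start from a single vertex and grow $\gamma$ backwards, choosing each new first vertex according to $M^*$. By (\ref{e:super}), $\exp\big(\lambda(1-m(\gamma))-\ell(\gamma)\big)$ is a nonnegative supermartingale with initial value $1$. Stop at the first return to the starting vertex. There $m(\gamma)=0$, so $\mathbb E\,e^{-\ell(\gamma)}\le e^{-\lambda}$. A given first-return walk $\gamma$ is produced with probability $M(\gamma)$, because the factors $\pi_u/\pi_v$ cancel along a closed walk. This proves (\ref{e:ret}).
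\end{proof}

We now choose $M$ by a convex program. Let
\[
\mathcal K=\{\ell:\ 0\le\ell\le2\lambda^2,\ F(B\circ e^{-\ell})\le e^{-\lambda}\}.
\]
Each $\log F_v(B\circ e^{-\ell})$ is convex in $\ell$, being the logarithm of a sum of exponentials of linear functions. So $\mathcal K$ is convex and compact, and it contains the constant function $\lambda$. The function $\ell\mapsto\log\rho(B\circ e^{\ell})$ is also convex, by Kingman's theorem \cite{Ki}.

\begin{lem}\label{l:prog}
If $g<\lambda$, there are $s_0>0$ and $\ell^0\in\mathcal K$ such that
\[
\rho(B\circ e^{s_0\ell^0})=1\qquad\text{and}\qquad R_*\le5L\lambda^2s_0 .
\]
\end{lem}

\begin{proof}
The function $\varphi(s)=\min_{\ell\in\mathcal K}\rho(B\circ e^{s\ell})$ is continuous, and $\varphi(0)<1$. Since $0\notin\mathcal K$, the largest value of $\ell$ is bounded away from zero on $\mathcal K$. Every arc lies on a cycle, so $\varphi(s)\to\infty$. Choose $s_0>0$ with $\varphi(s_0)=1$, and let $\ell^0$ be a minimizer.

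Scale $P=B\circ e^{s_0\ell^0}$ by its Perron vector $x$ to get the stochastic matrix $M_{uv}=P_{uv}x_v/x_u$. The Perron root is a simple eigenvalue, and the derivative of $\rho(B\circ e^{s_0\ell})$ with respect to $\ell_{uv}$ at $\ell^0$ is $s_0\mu_{uv}$. Minimality on the convex set $\mathcal K$ gives
\begin{equation}\label{e:opt}
\sum\mu_{uv}\ell^0_{uv}\le\sum\mu_{uv}\ell_{uv}\qquad(\ell\in\mathcal K).
\end{equation}

Take any orderings $\sigma_0,\ldots,\sigma_{k-1}$, and apply Lemmas \ref{l:jensen} and \ref{l:key} with this $M$. On closed walks $B(\gamma)\le P(\gamma)=M(\gamma)$, so the function $\ell$ of Lemma \ref{l:key} belongs to $\mathcal K$. Both marginals of $\mu$ equal $\pi$, so $\sum\mu_{uv}\log(x_v/x_u)=0$. With (\ref{e:opt}) we obtain
\[
p\,\frac{R(\sigma_0\cdots\sigma_{k-1})}k\le\sum\mu_{uv}\log\frac{M_{uv}}{b_{uv}}=s_0\sum\mu_{uv}\ell^0_{uv}\le5L\lambda^2s_0\,p .
\]
Divide by $p>0$.
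\end{proof}

\subsection{A sweep that competes with all orderings}

We can now prove the main theorem.

\begin{thm}\label{t:main}
For every $H$-matrix $A\in\mathbb C^{n,n}$ and $0<\varepsilon\le1$, there is a sweep $w$ with $c(w)\le(1+\varepsilon)c(N)$ and
\begin{equation}\label{e:main}
R(w)\ge\max\left\{\frac{R_1}{8\Lambda},\ \frac{R_*}{40\lambda^2}\right\}.
\end{equation}
If $\varepsilon$ and the moduli $|a_{ij}|$ are rational, then $w$ can be computed deterministically in time polynomial in the input length and $1/\varepsilon$.
\end{thm}

\begin{proof}
Put $B$ in block triangular form with irreducible diagonal blocks. Each $T_w$ has the same form, and its diagonal blocks come from restricting $w$ to the blocks of $B$. So $R(w)$ is the least of the rates on the blocks, and it suffices to treat each block and concatenate the results. A block of order $1$ has infinite rate. We may therefore assume that $B$ is irreducible of order at least $2$.

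Let $\kappa=\|(I-B)^{-1}\|_\infty$. Then $\rho(B)\le1-1/\kappa$, and $R_*\ge R_1\ge1/\kappa$ by Lemma \ref{l:walk}(b). For rational data, $\log\kappa$ and $g$ are polynomially bounded in the input length.

Suppose first that $g\ge\frac34\lambda=3L\Lambda$. Scale so that $B\one\le\one$. Lemmas \ref{l:round} and \ref{l:g} give a cheap sweep with
\[
R(w)\ge\frac g\Lambda-2L\ge\frac g{3\Lambda}\ge\frac{R_*}{3\Lambda},
\]
which implies (\ref{e:main}). From now on suppose that $g<\lambda$. The two cases overlap, so an approximate value of $g$ suffices to select one.

We use the ellipsoid method in the following form \cite[Section 4.3]{GLS}. If a convex function on a rational box is at most exponentially large and can be evaluated to any number of digits in polynomial time, then it can be minimized to any number of digits in polynomial time. The functions below meet these conditions. Their exponents are polynomially bounded, and evaluating them needs only a Perron root, a shortest cycle or a matrix inverse.

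(I) \emph{Comparison with one ordering.} For $0\le\ell\le1$ consider the convex function
\[
\Phi_s(\ell)=\max\Big\{\log\rho(B\circ e^{s\ell}),\ \tfrac12-\min_C\ell(C)\Big\},
\]
where $C$ runs over the directed cycles. For an ordering $\sigma$, Lemma \ref{l:walk}(a) gives $T_\sigma(B\circ e^{r\chi_\sigma})=e^rT_\sigma$. Applying Lemma \ref{l:walk}(b) for $r<R(\sigma)$ and passing to the limit, we get
\begin{equation}\label{e:chi}
\rho(B\circ e^{R(\sigma)\chi_\sigma})\le1 .
\end{equation}
Every cycle has a backward arc. So, by convexity in $s$, a best ordering satisfies $\Phi_s(\chi_\sigma)\le-1/(2\kappa)$ whenever $0<s\le R_1/2$.

Try $s=\lambda,\lambda/2,\lambda/4,\ldots$. Each time minimize and evaluate $\Phi_s$ to within $1/(16\kappa)$, and stop once a point is certified to have $\Phi_s(\ell)\le-1/(4\kappa)$. This happens at the latest when $s\le R_1/2$. Since $1/\kappa\le R_1<\lambda$, there are polynomially many trials, and the final value satisfies $s\ge R_1/4$.

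Apply Lemma \ref{l:cover} with $d$ equal to $2\Lambda$ times the shortest path distance for the lengths $\ell$. The resulting sweep contains every walk with $\ell(\gamma)\le1/(2\Lambda)$. Its exit walks are therefore longer than this, and
\[
T_w\le e^{-s/(2\Lambda)}\,T_w(B\circ e^{s\ell}).
\]
By Lemma \ref{l:walk}(b), $R(w)\ge s/(2\Lambda)\ge R_1/(8\Lambda)$.

(II) \emph{Comparison with all sequences.} For $0\le\ell\le2\lambda^2$ consider
\[
\Psi_s(\ell)=\max\Big\{\log\rho(B\circ e^{s\ell}),\ \tfrac78\lambda+\log F(B\circ e^{-\ell})\Big\}.
\]
By Lemma \ref{l:prog} and convexity, $\Psi_s(\ell^0)\le-1/(2\kappa)$ whenever $0<s\le s_0/2$. Moreover $s_0\ge1/(5L\lambda^2\kappa)$. The same search, over $s=1,\frac12,\frac14,\ldots$, thus finds in polynomial time $s$ and $\ell$ with
\[
\min\{1,s_0/4\}\le s\le1,\qquad\Psi_s(\ell)\le-1/(4\kappa).
\]

Put $P_0=B\circ e^{s\ell}$ and $Q_0=B\circ e^{-\ell}$. Choose matrices $P$ and $Q$, rational if the data are rational, with
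\[
P_0\le P\le e^{1/(8\kappa)}P_0,\qquad Q_0\le Q\le e^{1/(8\kappa)}Q_0,\qquad Q\le B .
\]
Then $\rho(P)<1$. The function $t\mapsto\log F(e^tQ_0)$ is convex, and it is negative at $t=1/\kappa$ because $\rho(e^{1/\kappa}Q_0)<1$. Hence
\[
\log F(Q)\le\tfrac78\log F(Q_0)\le-\tfrac{49}{64}\lambda\le-3L\Lambda .
\]

Scale $Q\le B\le P$ simultaneously so that $P\one\le\one$. Lemma \ref{l:round} gives a cheap sweep with $\|T_w(Q)\|_\infty\le n^2e^{-3L}\le e^{-L}$. Also $\|T_w(P)\|_\infty\le1$. Every walk satisfies $B(\gamma)\le P(\gamma)^{1/(1+s)}Q(\gamma)^{s/(1+s)}$. H\"older's inequality, applied to the exit walks from each vertex, yields
\[
\|T_w(B)\|_\infty\le\|T_w(P)\|_\infty^{1/(1+s)}\,\|T_w(Q)\|_\infty^{s/(1+s)}\le e^{-Ls/2}.
\]
Since $R_*\le g<\lambda$ and $R_*\le5L\lambda^2s_0$,
\[
R(w)\ge\frac{Ls}2\ge\min\left\{\frac L2,\frac{Ls_0}8\right\}\ge\frac{R_*}{40\lambda^2}.
\]

Each of (I) and (II) supplies an explicit lower bound for the rate of its sweep, namely $s/(2\Lambda)$ and $Ls/2$ with the respective values of $s$. The sweep with the larger one satisfies (\ref{e:main}).
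\end{proof}

We return to the infinity norm. By (\ref{e:bound}), the inequality $\theta(w)\le\theta$ certifies that the Nekrasov bound is within a factor $1/(1-\theta)$ of $\|\cA^{-1}\|_\infty$. No bound that depends only on the moduli $|a_{ij}|$ can be smaller than $\|\cA^{-1}\|_\infty$.

\begin{thm}\label{t:norm}
Let $A$ be an $H$-matrix, $\kappa=\|(I-B)^{-1}\|_\infty$ and $0<\theta\le\frac12$. Let $k$ be the least number of orderings with $\theta(\sigma_1\cdots\sigma_k)\le\theta$. There is a cheap sweep $w$ such that $\theta(w^j)\le\theta$ for every integer
\[
j\ge80\lambda^2k\left(3+\frac{2\log(8n\kappa^2)}{\log(1/\theta)}\right).
\]
If $\varepsilon$, $\theta$ and the moduli $|a_{ij}|$ are rational, then $w$ can be computed in time polynomial in the input length and $1/\varepsilon$, without knowing $k$.
\end{thm}

\begin{proof}
Let $B'$ arise from $B$ by adding $\zeta=\theta/(8n\kappa^2)$ to each off-diagonal entry. A Neumann series shows that $(I-B')^{-1}\ge0$, so $\rho(B')<1$, and that
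\[
\|(I-B')^{-1}-(I-B)^{-1}\|_\infty\le\frac{\kappa^2n\zeta}{1-\kappa n\zeta}\le\frac\theta4 .
\]
This difference of inverses sums $B'(\gamma)-B(\gamma)$ over all walks. Restricting the sum to exit walks gives $\|T_{\sigma_1\cdots\sigma_k}(B')\|_\infty\le\frac54\theta\le\theta^{1/2}$. Apply Theorem \ref{t:main} to $I-B'$, with the same costs. We obtain a cheap sweep for which $T=T_w(B')$ satisfies
\[
-\log\rho(T)\ge\frac{\log(1/\theta)}{80\lambda^2k}.
\]

Each $E_i(B')$ maps the cone $\{x>0:B'x\le x\}$ into itself. Every $x$ in this cone has $\min_ix_i\ge\zeta\|x\|_\infty$. Take such an $x$ with $\|x\|_\infty=1$. Some index has $(T^jx)_i\le\rho(T)^jx_i$, so $\|T^jx\|_\infty\le\rho(T)^j/\zeta$. Since $\one\le x/\zeta$,
\[
\theta(w^j)\le\|T^j\one\|_\infty\le\zeta^{-2}\rho(T)^j .
\]
The right side is at most $\theta$ for the stated $j$.
\end{proof}

\begin{rmk}
(I) The construction is not claimed to be cheaper than solving one linear system. It depends only on $B$, however, and the sweep can be reused. Its rate is guaranteed for every fixed point problem $x=f(x)$, linear or not, with $|f_i(x)-f_i(x')|\le\sum_jb_{ij}|x_j-x'_j|$.

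(II) Theorem \ref{t:main} compares $w$ with sequences of orderings. It makes no claim against schedules that themselves repeat rows within a sweep.
\end{rmk}

\section{The choice of an ordering}

We now show that the problem becomes hard when repeated rows are forbidden. Matrices that can be reordered into Nekrasov matrices are associated with the name of Gudkov \cite{Sz}.

\begin{thm}\label{t:gud}
It is NP-complete to decide whether a rational $M$-matrix becomes a Nekrasov matrix under a simultaneous permutation of its rows and columns.
\end{thm}

\begin{proof}
The question is whether $T_\sigma\one<\one$ for some ordering $\sigma$, so it lies in NP. It is NP-complete to decide whether a loopless digraph on $m$ vertices has an ordering with at most $k$ backward arcs, where $k<m^2$ \cite{Ka}.

Given such a digraph, put $\zeta=1/(2m^3)$ and $b_{uv}=\zeta$ on its arcs. Add an index $0$ with $b_{0u}=1/(\zeta(k+1))>1$ for every old vertex $u$. Let the remaining entries be zero. Then $A=I-B$ is an $M$-matrix.

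Put $\alpha=T_\sigma\one$. If $k_u$ backward arcs leave an old vertex $u$, then $\alpha_u\le m\zeta<1$ and $\zeta k_u\le\alpha_u\le\zeta k_u+m^2\zeta^2$. If a backward arc leaves $0$, then $\alpha_0>1$. Otherwise
\[
\sum_uk_u\le(k+1)\alpha_0\le\sum_uk_u+\tfrac12 .
\]
So some ordering has $\alpha<\one$ exactly when some ordering of the digraph has at most $k$ backward arcs.
\end{proof}

For the rate we prove a much stronger statement. Given nonnegative integer \emph{lengths} $d_{uv}$ for all $u\ne v$, let $A(d)$ have unit diagonal and off-diagonal entries $-n^{-1-d_{uv}}$. It is an SDD $M$-matrix.

\begin{lem}\label{l:len}
Let $A=A(d)$ and $K\ge1$.

(a) If every exit walk of a sweep $w$ has length at least $K$, then $R(w)\ge K\log n$.

(b) If a closed walk with $2K$ arcs and length at most $4K$ has at least $K$ backward arcs in $\sigma$, then $R(\sigma)\le6\log n$.
\end{lem}

\begin{proof}
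(a) We have $T_w\le n^{-K}T_w(P)$, where $P$ has all off-diagonal entries $1/n$, and $\|T_w(P)\|_\infty\le1$.

(b) By (\ref{e:chi}), closed walks have weight at most $1$ in $B\circ e^{R(\sigma)\chi_\sigma}$. Hence $e^{KR(\sigma)}n^{-6K}\le1$.
\end{proof}

\begin{lem}\emph{\cite{DFKRS}}\label{l:pcp}
For each $0<\beta<1$ there is a constant $D$ with the following property. Consider systems of $m$ constraints, each on at most $D$ variables with values in $\{1,\ldots,q\}$, where $q=2^{\Theta(\log^\beta m)}$. It is NP-hard to distinguish satisfiable systems from those in which no assignment satisfies more than a fraction $2/q$ of the constraints.
\end{lem}

\begin{thm}\label{t:hard}
Fix $0<\delta<1$. For rational SDD $M$-matrices of order $n$, it is NP-hard to approximate $R_1$ within a factor $2^{(\log n)^{1-\delta}}$. It is also NP-hard to find an ordering whose rate is within this factor of $R_1$.
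\end{thm}

\begin{proof}
Take a system from Lemma \ref{l:pcp} with $\beta>1-\delta$. We may assume that $m$ is large, and that each constraint involves a variable and has a satisfying tuple. Let $K$ be the largest integer with $K^D<q/2$.

For each constraint build a separate digraph as follows. If its satisfying tuples are $t_1,\ldots,t_r$, take vertices $o_1,\ldots,o_r$ and put $o_{r+1}=o_1$. For each $j$ and each variable $x$ of the constraint, join $o_j$ to $o_{j+1}$ by a new path with $2K+1$ arcs. The middle arc has length $0$ and carries the \emph{label} $(x,t_j(x))$. The other arcs have length $1$ and are called \emph{plain}.

The disjoint union of these digraphs is one \emph{layer}. Let $m_0$ be the number of plain arcs in a layer plus the number of variable--value pairs. Take $Km_0$ copies of the layer. For any two layers $i<i'$, add \emph{links} of length $1$:
\begin{itemize}
\item from the head of each plain arc in layer $i$ to the tail of the same arc in layer $i'$;
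\item from the head of each arc labelled $(x,a)$ in layer $i$ to the tail of each arc labelled $(x,a')$ with $a'>a$ in layer $i'$.
\end{itemize}
All other ordered pairs of distinct vertices are \emph{long} arcs, of length $2K$. The order $n$ of $A(d)$ is at least $m$, and both $n$ and the input length are polynomial in $m$.

(I) \emph{If the system is satisfiable, then $R_1\ge K\log n$.} Let $a_x$ be the value of $x$ in a solution. Define a function $\phi$ on the vertices, in the same way in every layer. Put $\phi(o_j)=0$. At the tail and head of an arc labelled $(x,a)$, give $\phi$ the values
\[
(0,0)\ \text{ if }a<a_x,\qquad(0,K)\ \text{ if }a=a_x,\qquad(K,K)\ \text{ if }a>a_x .
\]
Interpolate linearly along the stretches of $K$ plain arcs.

Put $d'_{uv}=d_{uv}+\phi(v)-\phi(u)$. The function $\phi$ changes by at most $1$ along plain arcs and links of the first kind. It does not decrease along labelled arcs or links of the second kind. So $d'\ge0$, and $d'\ge K$ on long arcs and on arcs labelled $(x,a_x)$.

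Deleting these last two types of arcs leaves an acyclic digraph. Indeed, links lead only to later layers, and for each constraint all paths from $o_j$ to $o_{j+1}$ are cut when $t_j$ agrees with the solution. Let $\sigma$ be a topological ordering of what remains. All its backward arcs have $d'\ge K$. Since $A(d')$ is a scaling of $A(d)$, Lemma \ref{l:len}(a) gives $R(\sigma)\ge K\log n$.

(II) \emph{In the other case, $R_1\le6\log n$.} Fix an ordering $\sigma$. We claim that there are $K$ backward arcs, lying inside strictly increasing layers, such that the head of each is linked to the tail of the next. With these links and one closing arc they form a cycle with $2K$ arcs and length at most $4K$, so Lemma \ref{l:len}(b) applies.

Suppose the claim fails. Then each plain arc is backward in fewer than $K$ layers. Consider sequences of backward arcs that lie in strictly increasing layers up to $i$ and have labels $(x,a_1),(x,a_2),\ldots$ with $a_1<a_2<\cdots\le a$. Let $f_i(x,a)$ be the largest number of arcs in such a sequence, with $f_0=0$ and $f_i(x,0)=0$. Then $0\le f_i(x,a)<K$, and $f_i(x,a)$ is nondecreasing in $i$ and in $a$.

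At most $(K-1)m_0$ layers $i$ contain a backward plain arc or have $f_i\ne f_{i-1}$. Choose a layer $i$ with neither property. Let $S_x$ be the set of values $a$ such that some arc labelled $(x,a)$ is backward in this layer. For $a\in S_x$,
\[
f_i(x,a)\ge f_{i-1}(x,a-1)+1=f_i(x,a-1)+1 .
\]
Hence $|S_x|<K$.

The forward arcs contain no cycle. So for each constraint there is a $j$ such that each of the new paths from $o_j$ to $o_{j+1}$ in layer $i$ has a backward arc. That arc must be the labelled one, so $t_j(x)\in S_x$ for all variables $x$ of the constraint. Choose the value of each variable independently and uniformly from $S_x$. Every constraint is then satisfied with probability at least $K^{-D}>2/q$, a contradiction.

The ratio between the two cases is at least $K/6=2^{\Theta(\log^\beta n)}$, which eventually exceeds every fixed power of $2^{(\log n)^{1-\delta}}$. This proves the first assertion. The second follows because the rate of a given ordering can be approximated in polynomial time.
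\end{proof}

\section{Examples}\label{s:ex}

Both examples are matrices $A(d)$ whose indices are pairs $(i,j)$, with a layer $i$ and a column $j\in\mathbb Z_K$. Here $K\ge4$ is even. The cycle arcs $(i,j)\to(i,j+1)$ have length $1$. Every arc whose length is not specified has length $K$.

\begin{example}\label{x:two}
\emph{Two alternating orderings can be much faster than any single ordering.} Take $K^2$ layers, so that $n=K^3$. Give length $1$ also to the arcs $(i,j+1)\to(i',j)$ with $i<i'$.

In any ordering each layer has a backward cycle arc, and in some $K$ layers it starts in the same column. These arcs lie on a cycle as in Lemma \ref{l:len}(b), so $R_1\le6\log n$.

Let $\sigma$ and $\sigma'$ list the layers in increasing order and each layer in cyclic order, starting from column $0$ and column $K/2$, respectively. An exit walk of $\sigma\sigma'$ is an exit walk of $\sigma$ followed by one of $\sigma'$. If all its arcs have length $1$, the first part ends in column $0$ and the second in column $K/2$, and each arc changes the column by $\pm1$. So every exit walk has length at least $K/2$, and $R(\sigma\sigma')\ge\frac12K\log n$. In particular, the second bound in (\ref{e:main}) does not follow from the first.
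\end{example}

\begin{example}\label{x:rep}
\emph{Repeating rows can be much faster than any sequence of orderings.} A related obstruction for covers of paths by subgraphs appears in \cite{HJS}. Take $K$ layers, so that $n=K^2$. Give length $1$ to every arc from an earlier layer to a later one.

For any ordering and any vertex there is an exit walk with at most two arcs that ends in the cyclically next layer. To get it, step to the tail of a backward cycle arc in that layer, and follow this arc unless the first step was already backward. The weight is at least $n^{-4}$, or at least $n^{-K-3}$ when passing from the last layer to the first. Over $K$ consecutive orderings these weights have product at least $n^{-5K}$. Hence $R_*\le5\log n$.

Now let $w$ list the layers in increasing order, going twice around each. It has $2n$ letters and contains every walk of length less than $K$. By Lemma \ref{l:len}(a), $R(w)\ge K\log n$.
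\end{example}

Table 1 collects these estimates.

\begin{center}
\begin{tabular}{lcc}\hline
 & Example \ref{x:two} & Example \ref{x:rep}\\\hline
Best ordering, $R_1$ & $\le6$ & $\le5$\\
Best sequence of orderings, $R_*$ & $\ge n^{1/3}/4$ & $\le5$\\
Best sweep with $2n$ letters & $\ge n^{1/3}/2$ & $\ge n^{1/2}$\\\hline
\end{tabular}

\medskip
Table 1. Rates of convergence, divided by $\log n$.
\end{center}

\begin{thebibliography}{99}

\bibitem{BP} A. Berman, R.J. Plemmons, Nonnegative Matrices in the Mathematical Sciences, SIAM, Philadelphia, 1994.

\bibitem{BW} J. Bey, G. Wittum, Downwind numbering: robust multigrid for convection-diffusion problems, Appl. Numer. Math. 23 (1997) 177--192.

\bibitem{Cv} L. Cvetkovi\'c, P.-F. Dai, K. Doroslova\v{c}ki, Y.-T. Li, Infinity norm bounds for the inverse of Nekrasov matrices, Appl. Math. Comput. 219 (2013) 5020--5024.

\bibitem{CKN} L. Cvetkovi\'c, V. Kosti\'c, M. Nedovi\'c, Generalizations of Nekrasov matrices and applications, Open Math. 13 (2015) 96--105.

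\bibitem{DFKRS} I. Dinur, E. Fischer, G. Kindler, R. Raz, S. Safra, PCP characterizations of NP: toward a polynomially-small error-probability, Comput. Complexity 20 (2011) 413--504.

\bibitem{Fr} S. Frisk, S. Im, P. Koutris, B. Moseley, H. Ngo, K. Pruhs, H. Zhao, Optimal convergence of iterative methods for Datalog$^\circ$, arXiv:2610.04062.

\bibitem{FS} A. Frommer, D.B. Szyld, On the convergence of randomized and greedy relaxation schemes for solving nonsingular linear systems of equations, arXiv:2209.03757.

\bibitem{GV} A.G. Greenberg, R.J. Vanderbei, Quicker convergence for iterative numerical solutions to stochastic problems: probabilistic interpretations, ordering heuristics, and parallel processing, Probab. Engrg. Inform. Sci. 4 (1990) 493--521.

\bibitem{GLS} M. Gr\"otschel, L. Lov\'asz, A. Schrijver, Geometric Algorithms and Combinatorial Optimization, Springer, Berlin, 1988.

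\bibitem{HJS} B. Haeupler, Y. Jiang, T. Saranurak, Deterministic negative-weight shortest paths in nearly linear time via path covers, arXiv:2511.08551.

\bibitem{Ka} R.M. Karp, Reducibility among combinatorial problems, in: Complexity of Computer Computations, Plenum, New York, 1972, pp. 85--103.

\bibitem{Ki} J.F.C. Kingman, A convexity property of positive matrices, Quart. J. Math. 12 (1961) 283--284.

\bibitem{Ko} L.Yu. Kolotilina, On bounding inverses to Nekrasov matrices in the infinity norm, J. Math. Sci. 199 (2014) 432--437.

\bibitem{LPGL} C. Li, H. Pei, A. Gao, Y. Li, Improvements on the infinity norm bound for the inverse of Nekrasov matrices, arXiv:1408.5180.

\bibitem{Li} J. Li, Deterministic padded decompositions and negative-weight shortest paths, arXiv:2511.07859.

\bibitem{OP} H. Orera, J.M. Pe\~na, Infinity norm bounds for the inverse of Nekrasov matrices using scaling matrices, Appl. Math. Comput. 358 (2019) 119--127.

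\bibitem{QK} T. Quatmann, J.-P. Katoen, Sound value iteration, in: Computer Aided Verification, LNCS 10981, Springer, 2018, pp. 643--661.

\bibitem{Ro} F. Robert, Blocs-H-matrices et convergence des m\'ethodes it\'eratives classiques par blocs, Linear Algebra Appl. 2 (1969) 223--265.

\bibitem{Se} P.D. Seymour, Packing directed circuits fractionally, Combinatorica 15 (1995) 281--288.

\bibitem{Sz} T. Szulc, Some remarks on a theorem of Gudkov, Linear Algebra Appl. 225 (1995) 221--235.

\bibitem{Va} J.M. Varah, A lower bound for the smallest singular value of a matrix, Linear Algebra Appl. 11 (1975) 3--5.

\bibitem{Vg} R.S. Varga, Orderings of the successive overrelaxation scheme, Pacific J. Math. 9 (1959) 925--939.

\bibitem{Wi} T.P. Wihler, A note on the Sassenfeld criterion and its relation to H-matrices, arXiv:2201.05628.

\end{thebibliography}

\end{document}
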